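\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\assm}[1]{\medskip\noindent\textbf{Assumption #1.}}

\title{Doubly robust inference for a log-concave counterfactual density without strict positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ham, Westling and Doss found the pointwise limit distribution of a doubly robust log-concave estimator of a counterfactual density, assuming that the propensity score is bounded away from zero. We remove this assumption for the cross-fitted form of their estimator, without trimming any weights. When the propensity score is merely positive, the estimator converges at a rate given by one explicit equation, and for correctly specified weights this rate is locally minimax. Under a doubling condition that allows infinite variance and irregular tails, every limit law is given by the invelope of an integrated L\'evy process, whose existence and uniqueness we prove. The Brownian limit of Ham, Westling and Doss is one special case, and stable limits are another. When the doubling condition fails, the normalized error can converge to a nonzero constant. Under the same condition we construct asymptotically exact confidence intervals for the densities, their derivatives, and their differences and ratios. The intervals do not require the degree of overlap or the rate of convergence to be known.
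\end{abstract}

\section{Introduction}

The density of a potential outcome shows where in the outcome distribution a treatment acts. To estimate it from observational data, one weights each observed outcome by the inverse of its propensity score. Theory for such estimators, including Kim, Kim and Kennedy (2018) and Kennedy, Balakrishnan and Wasserman (2023), usually assumes \emph{strict positivity}, meaning that the propensity score exceeds a positive constant. This is much more than identification requires. It fails, for example, in a logistic treatment model whose linear predictor is unbounded.

Ham, Westling and Doss (2024), henceforth HWD, estimate a counterfactual density by the log-concave projection of a doubly robust estimator of the distribution function (CDF). Their main result is Theorem~2, which appears as Theorem~5 for the cross-fitted estimator. Under strict positivity, at a point where the log-density departs from its tangent at order $k$, the error has order $n^{-k/(2k+1)}$. Its limit is given by the invelope of integrated Brownian motion (Groeneboom, Jongbloed and Wellner, 2001), as for the ordinary log-concave maximum likelihood estimator (Balabdaoui, Rufibach and Wellner, 2009). HWD then form confidence intervals by the method of Deng, Han and Sen (2023). The scale of their limit involves a second moment $\chi$ of the weights, which can be infinite without strict positivity.

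We study the same cross-fitted estimator when the propensity score is only assumed to be positive. The constant $\chi$ is replaced by a truncated moment $\Psi(m)$, which is always finite. There are three results.
\begin{enumerate}
\item The error is $O_p(\eps_n)$, where $\eps_n\asymp h_n^k$ and $nh_n\eps_n^2=\Psi(nh_n\eps_n)$. This holds for every distribution of the propensity score, and there is a matching lower bound (Theorem~\ref{thm:rate}).
\item If $\limsup_{m\to\infty}\Psi(2m)/\Psi(m)<2$, we identify all limit laws (Theorem~\ref{thm:limit}). In particular, the conclusion of HWD holds unchanged whenever $\chi<\infty$.
\item Under the same condition, a resampling scheme that keeps the observed weights and redraws their locations gives asymptotically exact confidence intervals (Theorem~\ref{thm:ci}).
\end{enumerate}

Weak overlap has been studied extensively for counterfactual \emph{means}. Khan and Tamer (2010) showed that the parametric rate can be lost. Ma and Wang (2020) and Heiler and Kazak (2021) obtained non-Gaussian limits under regularly varying tails and based inference on subsampling or the $m$-out-of-$n$ bootstrap. Dorn (2025) recovered normality by thresholding doubly robust estimators, and Mou et al.\ (2023) proved instance-wise risk bounds for kernel methods without overlap. We know of no corresponding theory for counterfactual densities. The existing constructions of the invelope that we know, including that of Chen and Wellner (2016), concern Gaussian noise. We therefore develop a pathwise theory that permits jumps.

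Our results are asymptotic statements at a fixed data distribution. We do not treat the estimator without sample splitting, and we give no intervals when the doubling condition fails.

Section~\ref{sec:setup} gives the setup and Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:rate} treats consistency and rates, and Section~\ref{sec:limit} treats limit laws and confidence intervals. All proofs are in the appendices.

\section{Causal setup}\label{sec:setup}

\subsection{Notation}

The data are $n$ independent copies of $(X,A,Y)\sim P$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y\in\RR$. Let $\pi_a(x)=P(A=a\mid X=x)$. Let $\eta_a(\cdot|x)$ and $\phi_a(\cdot|x)$ be the density and CDF of $Y$ given $X=x$ and $A=a$. We drop the index $a$ unless both treatment levels are involved.

We write $Pf=\int f\,dP$, with fitted functions held fixed, and $\PP_n$ for the empirical measure. We set
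\[
\psi(z)=z^2\wedge z\quad(z\ge0),\qquad \|W\|_*=\sup_{t\in\RR}\frac{|W(t)|}{1+|t|}.
\]
A process defined on an interval is extended by constants outside it. Derivatives of estimators are left derivatives. Positive constants $c$ and $C$ may change from line to line.

\subsection{Causal parameter and its identification}

Let $Y^a$ be the potential outcome, with density $p=e^{\varphi}$ and CDF $F$.

\assm{I} (I1) $Y=Y^a$ when $A=a$. (I2) $A$ and $Y^a$ are independent given $X$. (I3) $\pi(X)>0$ almost surely. (I4) $\varphi$ is concave.

\medskip
These conditions give $F(s)=P\phi(s|X)$. They are the conditions of HWD, except that (I3) has no uniform lower bound.

\section{Estimation}\label{sec:est}

Split the sample into a fixed number $K_0\ge2$ of equal folds. For each fold, fit a propensity score $\wh\pi\in(0,1]$ and a conditional CDF $\wh\phi$ on the remaining data. Put $\wh V=I(A=a)/\wh\pi(X)$. The one-step estimator is
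\[
\wh F(s)=\PP_n\big[\wh V\,I(Y\le s)+(1-\wh V)\,\wh\phi(s|X)\big],
\]
where each observation uses the fits belonging to its fold.

Take a grid $y_{\min},y_{\min}+\delta_n,\dots,y_{\max}$. Clip $\wh F$ to $[0,1]$ and compute its isotonic regression on the grid points below $y_{\max}$. Extend the result to a right-continuous step function $\widetilde F$ that equals $0$ below $y_{\min}$ and $1$ from $y_{\max}$ on. The estimator $\wh p=e^{\wh\varphi}$ of HWD maximizes $\int\log f\,d\widetilde F$ over log-concave densities $f$. We keep their requirement on the grid, with $k$ as in (R1) below.

\assm{G} $F(y_{\min})+1-F(y_{\max})\to_p0$ and $\delta_n=O_p(n^{-(k+1)/(2k+1)})$.

\section{Consistency and rate of convergence}\label{sec:rate}

Fix $s_0\in\RR$ and a function $\pi_\infty$ with values in $(0,1]$. It will be the limit of $\wh\pi$, and it need not equal $\pi$. Put $V=I(A=a)/\pi_\infty(X)$ and
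\[
\Psi(m;f)=P\big[f(X)\,(V^2\wedge mV)\big],\qquad \Psi(m)=\Psi\big(m;\eta(s_0|\cdot)\big).
\]
As $m\to\infty$, $\Psi(m)$ increases to the constant $\chi=P[\pi(X)\eta(s_0|X)/\pi_\infty^2(X)]\le\infty$ of HWD. Let $\overline\eta_\delta(x)$ and $\underline\eta_\delta(x)$ be the supremum and infimum of $\eta(s|x)$ over $|s-s_0|\le\delta$.

\assm{R}
\begin{itemize}
\item[(R1)] $p(s_0)>0$, and for an even integer $k\ge2$ and some $\beta>0$,
\[
p(s_0)\{\varphi(s_0+x)-\varphi(s_0)-\varphi'(s_0)x\}\sim-(k+2)(k+1)\beta x^k\quad\text{as }x\to0.
\]
\item[(R2)] $0<\Psi(1)<\infty$, and $\sup_{m\ge1}\Psi(m;\overline\eta_\delta-\underline\eta_\delta)/\Psi(m)\to0$ as $\delta\to0$.
\end{itemize}

The function $\Psi$ is concave, and $\Psi(m)/m$ decreases to $0$ by dominated convergence. Hence there is exactly one $h_n>0$ such that
\begin{equation}\label{eq:scale}
\eps_n=\beta h_n^k,\qquad m_n=nh_n\eps_n,\qquad \eps_n=\Psi(m_n)/m_n .
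\end{equation}
It follows that $h_n\downarrow0$, $m_n\to\infty$ and $h_n\ge cn^{-1/(2k+1)}$. Here $h_n$ is the effective window of the estimator. A single observation with weight $m_n$ moves the estimate by an amount of order $\eps_n$.

\assm{N} There are constants $K\ge1$ and $\kappa>0$ and a neighborhood $\mc N$ of $s_0$ such that the following hold for every fold. Write
\[
\wh r=\frac{\pi_\infty}{\wh\pi},\qquad
L(x)=\sup_{s\in\mc N}\frac{|\wh\phi(s|x)-\wh\phi(s_0|x)|}{|s-s_0|+h_n},\qquad
B(s)=P\Big[\Big(\frac{\pi}{\wh\pi}-1\Big)(\phi-\wh\phi)(s|X)\Big].
\]
\begin{itemize}
\item[(N1)] $\pi\le K\pi_\infty$; $\wh r\le K$ with probability tending to one; and $\Psi(m_n;\eta(s_0|\cdot)|\wh r-1|)=o_p(\Psi(m_n))$.
\item[(N2)] $\sup_{m\ge m_n}mP[LV\,I(V>m)]/\Psi(m)=O_p(1)$ and $P[L^2(1+V\wedge m_n)^2]=O_p(h_n^{\kappa-1}\Psi(m_n))$.
\item[(N3)] $\sup_{s\in\mc N}|B(s)-B(s_0)|/(|s-s_0|+h_n)=o_p(\eps_n)$.
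\item[(N4)] $\sup|B|+\int|B|\to_p0$, and $P\int(|y|-M_n)_+\,d\wh\phi(y|X)\to_p0$ whenever $M_n\to\infty$.
\end{itemize}

\begin{theorem}\label{thm:rate}
(a) Under Assumptions I, G, R and N, $\int|\wh p-p|\to_p0$ and
\[
\wh p(s_0)-p(s_0)=O_p(\eps_n),\qquad \wh p\,'(s_0)-p'(s_0)=O_p(\eps_n/h_n).
\]
(b) Suppose Assumptions I and R hold with $\pi_\infty=\pi$. There are $c>0$ and laws $P_n'$ that satisfy Assumption I and give $(X,A)$ the same distribution as $P$, such that for large $n$ every estimator $\wh\theta$ obeys
\[
\max_{Q\in\{P,P_n'\}}Q^n\big(|\wh\theta-p_Q(s_0)|\ge c\,\eps_n\big)\ge\tfrac14 .
\]
Here $p_Q$ is the counterfactual density under $Q$. In the setting of (a), $\wh p(s_0)$ has error $O_p(\eps_n)$ under $P_n'$ as well.
\end{theorem}

The theorem does not restrict how much mass the propensity score puts near zero. Part (b) applies even when $\pi$ is known. Thus no trimming rule improves the local minimax rate, unless the outcome law is restricted where the propensity score is small.

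We next comment on the conditions. Assumption R of HWD implies (R1) with $\beta=p(s_0)|\varphi^{(k)}(s_0)|/(k+2)!$. The continuity condition in (R2) holds if the functions $\log\eta(\cdot|x)$ are equicontinuous at $s_0$. Condition (N2) holds if $L$ is bounded and $\eta(s_0|\cdot)$ is bounded below. The bias $B$ is a product of the two nuisance errors, so (N3) is a double robustness condition.

Under strict positivity we recover the setting of HWD. Suppose that $\eta(\cdot|X)$ is almost surely continuous at $s_0$ with a square-integrable local bound, as is implicit in their variance and bias calculations. Then (R2) holds, and (N1) follows from their (E1$'$) and (E2$'$). The first part of (N2) is vacuous, and the second follows from their H\"older condition (E7). Finally, (N3) and (N4) follow from their (E1$'$)--(E3$'$), (E4), (E5) and (E6$'$).

\section{Limit distribution and confidence intervals}\label{sec:limit}

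\subsection{Limit distribution}

For a probability measure $\Lambda$ on the compact space $[0,\infty]$, let
\[
\Phi_\Lambda(\theta)=\int\Gamma(z,\theta)\,\Lambda(dz),\qquad
\Gamma(z,\theta)=\frac{e^{i\theta z}-1-i\theta z}{\psi(z)},\qquad
\Psi_\Lambda(\lambda)=\int\frac{z\wedge\lambda}{z\wedge1}\,\Lambda(dz).
\]
The integrands are extended continuously, so $\Gamma(0,\theta)=-\theta^2/2$ and $\Gamma(\infty,\theta)=-i\theta$. Let $W_\Lambda$ be the two-sided c\`adl\`ag L\'evy process with $W_\Lambda(0)=0$ and $\EE e^{i\theta W_\Lambda(1)}=e^{\Phi_\Lambda(\theta)}$. It has Gaussian variance $\Lambda\{0\}$, L\'evy measure $\Lambda(dz)/\psi(z)$ on $(0,\infty)$, and mean $-\Lambda\{\infty\}$ per unit time. We call $\Lambda$ \emph{admissible} if, for some $q<2$, $\Psi_\Lambda(2\lambda)\le q\Psi_\Lambda(\lambda)$ for all $\lambda>0$.

Given a path $W$, put $\mathbb Y(t)=\int_0^tW-t^{k+2}$. An \emph{invelope} for $W$ is a function $H$ on $\RR$ such that
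\[
H''\text{ is finite and concave},\qquad H\le\mathbb Y,\qquad \int(\mathbb Y-H)\,dH'''=0 .
\]

\begin{proposition}\label{prop:inv}
For every $\Lambda$, the process $W_\Lambda$ almost surely has exactly one invelope $H_{\Lambda,k}$. If $\Lambda$ is admissible, then $H_{\Lambda,k}''$ is almost surely affine near $0$, and the laws of $H_{\Lambda,k}''(0)$ and $H_{\Lambda,k}'''(0)$ have no atoms.
\end{proposition}

The measure that governs the estimator is
\begin{equation}\label{eq:Lambda}
\Lambda_n(\cdot)=\frac{P\big[\eta(s_0|X)(V^2\wedge m_nV)\,I(V/m_n\in\cdot)\big]}{\Psi(m_n)},
\qquad\text{for which}\quad \Psi_{\Lambda_n}(\lambda)=\frac{\Psi(\lambda m_n)}{\Psi(m_n)} .
\end{equation}
By compactness, every subsequence of $(\Lambda_n)$ has a weakly convergent further subsequence. The next assumption replaces strict positivity.

\assm{O} $\limsup_{m\to\infty}\Psi(2m)/\Psi(m)<2$.

\begin{theorem}\label{thm:limit}
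(a) Suppose Assumptions I, G, R, N and O hold for $a=0,1$. Along any subsequence on which $\Lambda_{a,n}\to\Lambda_a$ weakly for both $a$, the measures $\Lambda_a$ are admissible and
\[
\left(\frac{\wh p_a(s_0)-p_a(s_0)}{\eps_{a,n}},\ \frac{\wh p_a\,'(s_0)-p_a'(s_0)}{\eps_{a,n}/h_{a,n}}\right)_{a=0,1}
\to_d\ \Big(H_{\Lambda_a,k_a}''(0),\ H_{\Lambda_a,k_a}'''(0)\Big)_{a=0,1},
\]
where the two invelopes are independent. The statement for one treatment level needs the assumptions only for that level.

(b) Suppose Assumptions I, G and R hold with $\pi_\infty=\pi$, but Assumption O fails. Take $\wh\pi=\pi$, and let $\wh\phi$ be a fixed CDF with finite mean and no mass near $s_0$. Then Assumption N holds, and $\{\wh p(s_0)-p(s_0)\}/\eps_n\to_p-1$ along a subsequence.
\end{theorem}

\begin{corollary}\label{cor}
Suppose Assumptions I, G, R and N hold and $\Psi$ is regularly varying with index $2-\gamma$, where $1<\gamma\le2$. Then Theorem~\ref{thm:limit}(a) holds along the full sequence.
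\begin{itemize}
\item[(i)] If $\gamma=2$, then $W_\Lambda$ is standard Brownian motion. This includes the case $\chi<\infty$, in which
\[
\eps_n\sim(\beta\chi^k/n^k)^{1/(2k+1)},\qquad \eps_n/h_n\sim(\beta^3\chi^{k-1}/n^{k-1})^{1/(2k+1)} .
\]
\item[(ii)] If $\gamma<2$, then $W_\Lambda$ is the centered $\gamma$-stable process with L\'evy measure $(2-\gamma)(\gamma-1)z^{-1-\gamma}dz$ on $(0,\infty)$. If $\Psi(m)\asymp m^{2-\gamma}$, then $\eps_n\asymp n^{-k(\gamma-1)/\{(k+1)\gamma-1\}}$.
\end{itemize}
\end{corollary}

The display in (i) gives exactly the rates and constants of HWD. By concavity we always have $\Psi(2m)\le2\Psi(m)$, so Assumption O excludes only the extreme case. It does not require regular variation. It is a version, for sums centered at their mean, of the stochastic compactness condition of Feller (1967). The normalization \eqref{eq:scale} is a local form of the $K$-function of Klass (1980).

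\medskip\noindent\textbf{Example.}
Let $X$ be standard Laplace, let $\pi_1(x)=1/(1+e^{-\vartheta x})$ with $\vartheta>0$, and let $Y^1\mid X\sim N(\tanh(X)/2,1)$. Then $\varphi''\le-3/4$, Assumption R holds with $k=2$, and strict positivity fails for every $\vartheta$. Since $\Psi'(m)\sim cm^{-1/\vartheta}$, there are three regimes.
\begin{center}
\begin{tabular}{lll}
 & order of $\eps_n$ & driving process\\\hline
$\vartheta<1$ & $n^{-2/5}$ & Brownian\\
$\vartheta=1$ & $(\log n/n)^{2/5}$ & Brownian\\
$\vartheta>1$ & $n^{-2/(2\vartheta+3)}$ & stable of index $1+1/\vartheta$
\end{tabular}
\end{center}
These conclusions hold for the logistic regression fit $\wh\pi$ and any fixed CDF $\wh\phi$ with bounded density and finite mean. To see this, reset $\wh\pi=\pi$ on $\{|x|>2\log n\}$, which leaves $\wh p$ unchanged with probability tending to one. Then $\sup|\wh r-1|=O_p(n^{-1/2}\log n)$, and Assumption N follows.

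\subsection{Construction of confidence intervals}

The limit law now depends on the tail of the weights, so Brownian quantiles are no longer the right reference. Choose a bandwidth $b_n$ and proceed as follows for each treatment level.
\begin{itemize}
\item[(S1)] Put $\wh\Delta(b)=2\wh\varphi(s_0)-\wh\varphi(s_0+b)-\wh\varphi(s_0-b)$. Let $\wh k$ be the positive even integer nearest to $\log_2\{\wh\Delta(2b_n)/\wh\Delta(b_n)\}$, and let $\wh c=\wh p(s_0)\wh\Delta(b_n)/(2b_n^{\wh k})$.
\item[(S2)] For each $i$ in $\mc I_n=\{i:A_i=a,\ |Y_i-s_0|\le b_n\}$, draw $U_i$ independently and uniformly from $[-b_n,b_n]$.
\item[(S3)] Let $f_a^*$ minimize, over concave $f\in L_2[-b_n,b_n]$,
\[
\frac12\int_{-b_n}^{b_n}\{f(x)+\wh c\,x^{\wh k}\}^2dx-\frac1n\sum_{i\in\mc I_n}\wh V_i\Big\{f(U_i)-\frac1{2b_n}\int_{-b_n}^{b_n}f\Big\}.
\]
\end{itemize}
Undefined quantities in (S1) may be set arbitrarily. Step (S3) is a concave least squares fit. Each target $\theta$ has a plug-in estimate $\wh\theta$, a resampled error $Z^*$ and a rate $e_n$:
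\begin{center}
\begin{tabular}{lll}
$\theta$ & $Z^*$ & $e_n$\\\hline
$p_a(s_0)$ & $f_a^*(0)$ & $\eps_{a,n}$\\
$p_a'(s_0)$ & $(f_a^*)'(0)$ & $\eps_{a,n}/h_{a,n}$\\
$p_1(s_0)-p_0(s_0)$ & $f_1^*(0)-f_0^*(0)$ & $\eps_{0,n}\vee\eps_{1,n}$\\
$\log\{p_1(s_0)/p_0(s_0)\}$ & $f_1^*(0)/\wh p_1(s_0)-f_0^*(0)/\wh p_0(s_0)$ & $\eps_{0,n}\vee\eps_{1,n}$
\end{tabular}
\end{center}
Let $q^*_\alpha$ be the $\alpha$-quantile of $Z^*$ given the data.

\begin{theorem}\label{thm:ci}
Suppose Assumptions I, G, R, N and O hold for the treatment levels involved, $b_n\to0$ and $b_n/h_{a,n}\to\infty$. For each of the four targets and each $\alpha\in(0,1)$,
\[
\Pr\big(\wh\theta-q^*_{1-\alpha/2}\le\theta\le\wh\theta-q^*_{\alpha/2}\big)\to1-\alpha ,
\]
and the interval has length $O_p(e_n)$. The choice $b_n=1/\log n$ always meets the bandwidth conditions.
\end{theorem}

The ordinary bootstrap fails for a mean with a non-Gaussian stable limit (Athreya, 1987), because the largest terms dominate and the sample does not reveal their distribution. Here the error is driven by about $nh_n$ observations, while $\mc I_n$ holds about $nb_n\gg nh_n$ of them. The relevant part of the tail can therefore be estimated without a model for it. Estimating the drift separately from the noise, as in (S1), follows an idea of Cattaneo, Jansson and Nagasawa (2020). Our intervals, like those of HWD, use one bandwidth. Theirs need the value of $k$ for exact coverage, and ours do not.

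\appendix

\section{Empirical process tools}

Let $Z_i$ be independent. Let $\mc F$ be a VC-subgraph class multiplied by a fixed function, with envelope $\bar F$. Then
\begin{equation}\label{eq:max}
\EE\sup_{f\in\mc F}\Big|\sum_i\{f(Z_i)-\EE f(Z_i)\}\Big|\le C\Big\{\sum_i\EE\bar F(Z_i)^2\Big\}^{1/2},
\end{equation}
where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1; see Pollard, 1990, Section 7, for non-identical distributions). We apply this to pointwise ordered families and to scalar multiples of indicators of intervals. Write $\iota_t(y)=I(y\le t)-I(y\le0)$.

\begin{lemma}\label{lem:array}
For each $n$, let $(z_i,T_i)$ be finitely many independent pairs in $[0,\infty)\times\RR$. Put
\[
S_n(t)=\sum_i\{z_i\iota_t(T_i)-\EE z_i\iota_t(T_i)\},\qquad \nu_n(dz,dt)=\psi(z)\sum_i\Pr(z_i\in dz,T_i\in dt).
\]
Assume $\nu_n\le\bar\Lambda_n\otimes\mathrm{Leb}$ for measures $\bar\Lambda_n$ of mass at most $C_0$.
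\begin{itemize}
\item[(a)] $\|S_n\|_*=O_p(1)$, with a tail bound depending only on $C_0$.
\item[(b)] The expected oscillation of $S_n$ over an interval $J$ is at most $C(\nu^{1/2}+\nu)$, where $\nu=\nu_n([0,\infty]\times J)$.
\item[(c)] Suppose that finite measures $\Lambda_n$ converge weakly to a probability measure $\Lambda$. Suppose also that, for each $T$, $\max_i\Pr(z_i>0,|T_i|\le T)\to0$ and $\nu_n-\Lambda_n\otimes\mathrm{Leb}\to0$ in total variation on $[0,\infty]\times[-T,T]$. Then $\int_0^\cdot S_n\to_d\int_0^\cdot W_\Lambda$ in the topology of locally uniform convergence. Two such arrays built from the same independent observations, with $z_i^{(0)}z_i^{(1)}=0$, converge jointly to independent limits.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The variables $z_i\iota_t(T_i)/(1+|t|)$ have envelope $F_i=z_i/(1+|T_i|)$. For $\lambda\ge1$,
\[
\int\Big\{1\wedge\frac{z^2}{\lambda^2(1+|t|)^2}\Big\}dt\le4\psi(z/\lambda)\le\frac{4\psi(z)}\lambda ,
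\]
so $\sum_i\EE(1\wedge F_i^2/\lambda^2)\le4C_0/\lambda$. Thus all $F_i\le\lambda$, except with probability $4C_0/\lambda$. By \eqref{eq:max}, the centered sum of the terms truncated to $\{F_i\le\lambda\}$ has expected norm at most $C(C_0\lambda)^{1/2}$. On $\{F_i>\lambda\}$ we have $z_i=\psi(z_i)$, so truncation changes the centering at $t$ by at most $C_0|t|$.

(b) Apply \eqref{eq:max} to the terms with $z_i\le1$. Bound the others by their first absolute moments.

(c) Let $f$ be bounded and supported in $[-T,T]$. Put $\xi_j=z_jf(T_j)$ and $\alpha_j=\EE e^{i\xi_j}-1$. By Cauchy--Schwarz, $\sum_j|\alpha_j|^2\le\max_j\Pr(\xi_j\ne0)\sum_j\EE(\xi_j^2\wedge4)\to0$. Hence
\[
\EE e^{i\sum_j(\xi_j-\EE\xi_j)}=\exp\Big\{\int\Gamma(z,f(t))\,\nu_n(dz,dt)+o(1)\Big\}\to\exp\int\Phi_\Lambda(f(t))\,dt .
\]
Taking for $f$ linear combinations of the functions $\int_0^t\iota_s\,ds$ gives convergence of finite-dimensional laws. Part (a) gives tightness. For two arrays, $e^{i(\xi^{(0)}+\xi^{(1)})}-1=\sum_a(e^{i\xi^{(a)}}-1)$, so the exponents add.
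\end{proof}

\section{The invelope of a process with jumps}

Throughout, $g(t)=-(k+2)(k+1)t^k$. The following definition covers the estimator, the resampled fit and the limit.

A \emph{system} has a closed set $\mc K$ of knots, whose convex hull $\mc T$ contains $0$. The closures of the components of $\mc T\setminus\mc K$ are called gaps. The system also has a c\`adl\`ag path $W$ on $\RR$ and three functions on $\mc T$:
\begin{itemize}
\item a measurable weight $w$ with values in $[1/2,2]$;
\item a locally integrable $v$, continuous in the interior of $\mc T$ and convex inside each gap;
\item a function $R\ge0$ that is an indefinite integral of $R'(t)=\mathrm{const}+W(t)-\int_0^twv$, with $R(\tau)=0$ and $R'(\tau-)\le0\le R'(\tau)$ at every knot $\tau$.
\end{itemize}
Put $M_x(\rho)=\sup_t|W(t)-W(x)|/(|t-x|\vee\rho)$. This is nonincreasing in $\rho$, and $M_0(1)\le3\|W\|_*$.

We use two elementary facts.
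\begin{itemize}
\item[(F1)] Suppose $v$ is convex on an interval, and the first, third and last fifths each contain a point where $|v|\le M$. Then $v\ge-11M$ on the whole interval and $v\le M$ on the middle three fifths. This follows by comparison with chords.
\item[(F2)] In a system, if $R\le M\ell^2$ and $|W-W(x)|\le M\ell$ on $[y-\ell,y+\ell]$, then $|v|\le CM$ somewhere inside this interval. This follows from the mean value theorem and the identity
\[
\int(\ell-|t-y|)_+\,wv\,dt=\int_y^{y+\ell}W-\int_{y-\ell}^yW-\{R(y+\ell)-2R(y)+R(y-\ell)\}.
\]
\end{itemize}
The sign argument that opens the next proof is in the spirit of the Marshall lemma of D\"umbgen, Rufibach and Wellner (2007).

\begin{lemma}\label{lem:apriori}
In a system, let $[x-\rho,x+\rho]\subset\mc T$ and $M=M_x(\rho)$.
\begin{itemize}
\item[(a)] If $[x-\rho,x+\rho]$ contains a knot, then $R\le CM\rho^2$ on it.
\item[(b)] If it contains no knot, then $|v|\le CM$ on $[x-\rho/2,x+\rho/2]$.
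\item[(c)] In both cases, each fifth of $[x-\rho/2,x+\rho/2]$ contains a point where $|v|\le CM$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J=[\tau_1,\tau_2]$ be a gap of length $\ell$ that meets $[x-\rho,x+\rho]$. Put $b=M(\ell+\rho)$. Then $|W-W(x)|\le b$ on $J$, left limits included. The continuous function $U=W-W(x)-R'$ has derivative $wv$, and the knot inequalities give $|U(\tau_j)|\le b$.

Since $\{v<0\}$ is an interval in $J$, the function $U$ first increases, then decreases, then increases, where any phase may be absent. So for each $t\in J$, either $U\ge-b$ on $[\tau_1,t]$ or $U\le b$ on $[t,\tau_2]$. Integrating $R'$ from the corresponding endpoint gives
\begin{equation}\label{eq:gap}
R\le2M\ell(\ell+\rho)\quad\text{on }J .
\end{equation}
If $\ell\ge\rho$, then (F2) on the fifths of $J$, followed by (F1), gives
\begin{equation}\label{eq:lower}
v\ge-CM\quad\text{inside }J .
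\end{equation}

(a) A point $t\in[x-\rho,x+\rho]$ that is not a knot lies in a gap with an endpoint $\tau\in[x-\rho,x+\rho]$. If $\ell<\rho$, use \eqref{eq:gap}. Otherwise suppose $\tau<t$. By \eqref{eq:lower}, $R'(y)\le W(y)-W(\tau-)+CM\rho\le CM\rho$ on $[\tau,t]$, and we integrate. If $\tau>t$, then likewise $R'\ge-CM\rho$ on $[t,\tau]$.

(b) The lower bound is \eqref{eq:lower}. Let $\rho'>\rho$ be the distance from $x$ to $\mc K$. By (a) with radius $\rho'$ and (F2), both outer quarters of $[x-\rho',x+\rho']$ contain a point where $v\le CM$. Convexity gives the upper bound.

(c) Use (a) with (F2), or use (b).
\end{proof}

Call a c\`adl\`ag path \emph{regular} if $\|W\|_*<\infty$ and $\liminf M_x(1)<\infty$ both as $x\to\infty$ and as $x\to-\infty$. Almost every path of $W_\Lambda$ is regular. Indeed, $\|W_\Lambda\|_*<\infty$ by the strong law, and the law of the finite variable $M_x(1)$ does not depend on $x$.

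Let $H$ be an invelope for a regular path. Put $u=H''$, $\mu=-du'$, $R=\mathbb Y-H$ and $\mc K=\operatorname{supp}\mu$. The set $\mc K$ is unbounded in both directions. Otherwise $H$ would be cubic on a half-line, where $R$ would tend to $-\infty$. So we have a system on $\RR$ with $w=1$ and $v=u-g$.

For all $x$ and $y$ we have $2g(x)-g(x+y)-g(x-y)\ge y^k$. By Lemma~\ref{lem:apriori}(b), there is therefore a knot within distance $C\{1+M_x(1)\}$ of $x$. Part (a) then gives
\begin{equation}\label{eq:Rbound}
\sup_{|t-x|\le1}R(t)\le C\{1+M_x(1)\}^3 .
\end{equation}

The next proof combines integration by parts, as in the uniqueness argument of Groeneboom, Jongbloed and Wellner (2001), with a Caccioppoli-type cutoff. Integrals against $dW$ are defined by parts.

\begin{lemma}\label{lem:compare}
Let $W_1,W_2$ be regular paths whose difference is constant on $(-\infty,-\delta]$ and on $[\delta,\infty)$. Let $H_1,H_2$ be invelopes for them, and put $e=H_1''-H_2''$. Then
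\[
\int e^2\le\int e\,d(W_1-W_2).
\]
If $e=0$, then $\int t^j\,d(W_1-W_2)=0$ for $j=0,1$. A regular path has at most one invelope.
\end{lemma}

\begin{proof}
Put $D=R_1-R_2$. Then $dD'=d(W_1-W_2)-e\,dt$, and $D\,de'=R_1\,d\mu_2+R_2\,d\mu_1\ge0$.

The difference $W_1-W_2$ is bounded. So regularity and \eqref{eq:Rbound} give $x_j\to\infty$ and $x_j'\to-\infty$ such that $|D|\le C$ on $A_j=[x_j'-1,x_j']\cup[x_j,x_j+1]$. In this proof $C$ may depend on the paths, but not on $j$. Let $\zeta$ be a smooth cutoff that equals $1$ on $[x_j',x_j]$ and passes to $0$ across $A_j$, with a fixed profile. Integrating $\int\zeta^4D\,de'\ge0$ by parts twice gives
\[
\int\zeta^4e^2\le\int e\,d(W_1-W_2)+\int_{A_j}e\,\{8\zeta^3\zeta'D'+(\zeta^4)''D\}.
\]
Put $E_j=\int_{A_j}\zeta^4e^2$. Since $D''=-e$ on $A_j$,
\[
\int(\zeta\zeta')^2D'^2=\int(\zeta\zeta')^2De+\tfrac12\int\{(\zeta\zeta')^2\}''D^2\le C(E_j^{1/2}+1).
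\]
Also $|(\zeta^4)''|\le C\zeta^2$. By Cauchy--Schwarz,
\[
\int\zeta^4e^2\le\int e\,d(W_1-W_2)+C(E_j^{1/2}+E_j^{3/4}).
\]
The left side is at least $E_j$, so it stays bounded. Hence $e\in L_2(\RR)$, and so $E_j\to0$. This proves the inequality.

If $e=0$, the two invelopes have the same knots. On each of the two half-lines, $D$ is affine with infinitely many zeros, so it vanishes there. Thus $\int t^j\,dD'=0$ for $j=0,1$. When $W_1=W_2$, we get $e=0$ and then $D=0$.
\end{proof}

\begin{lemma}\label{lem:cont}
Consider systems with $\sup_n\|W_n\|_*<\infty$ whose intervals $\mc T_n$ eventually contain every compact set. Suppose
\[
v_n=\{e^{\sigma_n(u_n-g_n)}-1\}/\sigma_n,\qquad 0\le\sigma_n\to0,
\]
read as $u_n-g_n$ when $\sigma_n=0$. Suppose that $u_n$ is concave and is affine on each gap, and that $g_n\to g$ and $w_n\to1$ locally uniformly.
\begin{itemize}
\item[(a)] For each $T\ge1$ and all large $n$, $\sup_{|t|\le T}|u_n|\le C_T(1+\|W_n\|_*)$.
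\item[(b)] If $\int_0^tW_n\to\int_0^tW$ for all $t$, where $W$ is regular, then $W$ has an invelope $H$, and $u_n\to H''$ locally uniformly.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:apriori}(c) with $x=0$ and $\rho=4T$. At the points it provides, $|u_n-g_n|\le2|v_n|$ once $C\sigma_n\|W_n\|_*\le1/2$. Now apply (F1) to $-u_n$.

(b) By Lemma~\ref{lem:apriori}(b) and the curvature of $g$, some fixed compact set contains a knot for all large $n$. By Lemma~\ref{lem:apriori}(a), the functions
\[
R_n(t)=R_n(0)+c_nt+\int_0^tW_n-\int_0^t(t-y)\,w_nv_n\,dy
\]
are therefore locally bounded. Together with (a), this shows that the constants $c_n$ are bounded.

Every subsequence thus has a further subsequence along which $u_n\to u$ and $R_n\to R$ locally uniformly. Here $u$ is concave, and $R=\mathbb Y-H\ge0$ with $H''=u$. Each point in the support of $du'$ is a limit of knots, so $R$ vanishes there. Hence $H$ is an invelope, and it is unique by Lemma~\ref{lem:compare}.
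\end{proof}

We also use this lemma for random systems. Suppose that $\|W_n\|_*=O_p(1)$, that $\int_0^\cdot W_n\to_d\int_0^\cdot W$ with $W$ almost surely regular, and that the other hypotheses hold in probability. Then $u_n\to_dH''$, and the same holds jointly for two systems. To see this, apply the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4) along subsequences on which $(\int_0^\cdot W_n,\|W_n\|_*)$ converges in law. By concavity, $u_n'(0)$ converges as well if $H''$ is almost surely differentiable at $0$.

\begin{lemma}\label{lem:ls}
On $[-N,N]$, let $g_0$ be continuous and concave, and let $W$ be a Lipschitz function plus finitely many interior jumps. Then $\frac12\int(u-g_0)^2-\int u\,dW$ has a unique minimizer over concave $u\in L_2[-N,N]$. It defines a system with $w=1$, $v=u-g_0$ and $\mc K=\operatorname{supp}(du')\cup\{\pm N\}$.
\end{lemma}

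\begin{proof}
Concave functions form a closed convex cone in $L_2$. On this cone, evaluation at an interior point is continuous and bounded by a multiple of the norm. The criterion is thus continuous, bounded below and strongly convex, so it has a unique minimizer.

Put $R(t)=\int(t-y)_+\{dW(y)-v(y)\,dy\}$. Perturbing $u$ by $-(t-\cdot)_+$ gives $R\ge0$. Affine perturbations give $R=R'=0$ at $N$, and the same holds trivially at $-N$. For a compact interior interval $J$ and $\mu=-du'$, both functions $u\pm\int_J(t-\cdot)_+\,\mu(dt)$ are concave. Hence $\int_JR\,d\mu=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
\emph{Existence and uniqueness.} Interpolate a regular path linearly on $N^{-1}\mathbb Z$ and apply Lemma~\ref{lem:ls} with $g_0=g$. Let $N\to\infty$ and use Lemma~\ref{lem:cont}. This gives the invelope, as a measurable function of the path. Uniqueness is in Lemma~\ref{lem:compare}.

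From now on let $\Lambda$ be admissible, and write $W=W_\Lambda$. Iterating the doubling inequality shows that $\Psi_\Lambda(\lambda)/\lambda$ tends to $0$ as $\lambda\to\infty$ and to $\infty$ as $\lambda\to0$. In particular $\Lambda\{\infty\}=0$, so $W$ is centered and nondegenerate.

\emph{Zero is not a knot.} For $m>0$ put $t_m=m^2/\Psi_\Lambda(m)$, so that $t_m/m\to0$ as $m\to0$. The process $W(t_m\cdot)/m$ has the law of $W_{\Lambda^m}$, where $\Psi_{\Lambda^m}(\lambda)=\Psi_\Lambda(\lambda m)/\Psi_\Lambda(m)$. Along a sequence $m\to0$, the measures $\Lambda^m$ converge to an admissible $\Lambda'$. By characteristic functions,
\[
\frac1{mt_m}\int_0^{t_m}W\to_d\int_0^1W_{\Lambda'} ,
\]
and the limit is negative with positive probability. Hence $\liminf_{t\downarrow0}t^{-2}\int_0^tW=-\infty$ with positive probability, and almost surely by Blumenthal's zero--one law.

Almost surely $W$ is continuous at $0$. So $R(0)=0$ would imply $R'(0)=0$ and $0\le R(t)=\int_0^tW+O(t^2)$, a contradiction.

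\emph{No atoms.} For $m\le1/2$, comparison of the integrands and concavity give
\[
\Lambda[0,2m]\ge2\Psi_\Lambda(m)-\Psi_\Lambda(2m)\ge(2-q)\Psi_\Lambda(m)\ge(2-q)m .
\]
Thus $-\operatorname{Re}\Phi_\Lambda(\theta)\ge c\theta^2\Lambda[0,1/|\theta|]\ge c|\theta|$ for $|\theta|\ge1$. Fix $\delta>0$ and put $\xi_j=\int_{(-\delta,\delta]}t^j\,dW$. The characteristic function of $(\xi_0,\xi_1)$ is integrable, so this vector has a density.

Fix $j\in\{0,1\}$ and $y\in\RR$. Let $\mc B$ be the event that $[-\delta,\delta]$ has no knot and $u^{(j)}(0)=y$. Let $\mc G$ be the $\sigma$-field generated by $\xi_{1-j}$ and the increments of $W$ outside $(-\delta,\delta]$. Take copies $W_1,W_2$ that are conditionally independent given $\mc G$.

If both copies lie in $\mc B$, then $e$ is a multiple of $t^{1-j}$ on $[-\delta,\delta]$, so $\int e\,d(W_1-W_2)=0$. By Lemma~\ref{lem:compare}, the two copies then have the same value of $\xi_j$. This has probability zero, because $\xi_j$ has a conditional density given $\mc G$. Hence $\EE[\Pr(\mc B\mid\mc G)^2]=0$. Letting $\delta\downarrow0$ completes the proof.
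\end{proof}

\section{Proofs of the theorems}

We drop the index $n$ from $h_n,\eps_n,m_n,b_n,\delta_n$. By \eqref{eq:scale},
\begin{equation}\label{eq:key}
nh\Psi(m)=m^2,\qquad nh\,\psi(V/m)=(V^2\wedge mV)/\Psi(m),
\end{equation}
and Assumption G gives $\delta=O_p(h\eps)$.

Shrink $\mc N$ to an interval $[s_0-2\omega,s_0+2\omega]$ in the interior of the support of $p$. For small $\omega$, we have $p/p(s_0)\in[1/2,2]$ on $\mc N$ and $\Psi(\cdot\,;\overline\eta_{2\omega})\le2\Psi$ on $[1,\infty)$. By (R1), $\varphi$ is then affine on neither of the intervals $s_0\pm(\omega/2,\omega)$.

Terms involving fitted functions are handled one fold at a time, conditionally on the training data. Write $\wh E=\wh F-F$.

\subsection{Lemmas on the estimator}

\begin{lemma}\label{lem:cons}
Under Assumptions I, G, R and N, each of $\sup|\wh E|$, $\int|\wh p-p|$ and $\sup_{\mc N}|\wh\varphi-\varphi|$ is $o_p(1)$.
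\end{lemma}

\begin{proof}
The summand defining $\wh F(s)$ has conditional mean $F(s)+B(s)$. It is a sum of two ordered families, each multiplied by a fixed function, and it has the integrable envelope $C(1+V)$. Truncating $V$ at a large constant and using \eqref{eq:max} and (N4) gives $\sup|\wh E|=o_p(1)$.

Choose $M_n\to\infty$ with $M_n\sup|\wh E|=o_p(1)$. The absolute value of the centered summand, integrated over $|s|>M_n$, has conditional mean at most
\[
C\Big\{\EE(|Y^a|-M_n)_++P\!\int(|y|-M_n)_+\,d\wh\phi(y|X)\Big\}=o_p(1).
\]
Hence $\int|\wh E|=o_p(1)$.

Neither clipping nor isotonic regression increases the $\ell_1$ distance to $F$ on the grid (Robertson, Wright and Dykstra, 1988, Theorem 1.6.1). Also $\wh E$ has total variation $O_p(1)$. So Assumption G gives $\int|\widetilde F-F|\le\int|\wh E|+O_p(\delta)+o_p(1)=o_p(1)$.

The log-concave projection is continuous from this Wasserstein distance to $L_1$ (D\"umbgen, Samworth and Schuhmacher, 2011, Theorem 2.15). Convergence of log-concave densities in $L_1$ is uniform on compact subsets of the interior of the limiting support (Cule and Samworth, 2010, Proposition 2, together with concavity).
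\end{proof}

For $|t|\le2\omega/h$ put
\[
W_n^0(t)=\{\wh E(s_0+ht)-\wh E(s_0)\}/(h\eps).
\]
Let $S_n$ be the process of Lemma~\ref{lem:array} with $z_i=V_iI(Y_i\in\mc N)/m$ and $T_i=(Y_i-s_0)/h$. By \eqref{eq:key}, on $|t|\le2\omega/h$,
\[
\nu_n(dz,dt)=\frac{P\big[\eta(s_0+ht|X)(V^2\wedge mV)\,I(V/m\in dz)\big]}{\Psi(m)}\,dt .
\]
By (R2), the hypotheses of Lemma~\ref{lem:array} hold with $C_0=2$. Those of its part (c) hold along any subsequence on which the measures \eqref{eq:Lambda} converge.

\begin{lemma}\label{lem:noise}
Under Assumptions I, R and N, $\|W_n^0\|_*=O_p(1)$. If also Assumption O holds or $L=0$, then $W_n^0-S_n\to_p0$ uniformly on compact sets.
\end{lemma}

\begin{proof}
The process $W_n^0$ is the sum of a bias term and two centered sums. By (N3), the bias term is $o_p(1)$ in $\|\cdot\|_*$.

The first sum is $S_n$ with $\wh V=\wh rV\le KV$ in place of $V$. Its norm is $O_p(1)$ by Lemma~\ref{lem:array}(a). To compare it with $S_n$ on $[-T,T]$, apply Lemma~\ref{lem:array}(b) to the positive and negative parts of $\wh V-V$. Since $\psi(|\wh r-1|z)\le K|\wh r-1|\psi(z)$, the relevant mass is at most
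\[
2TK\,\Psi(m;\overline\eta_{Th}|\wh r-1|)/\Psi(m),
\]
which is $o_p(1)$ by (N1) and (R2).

The second sum has terms $(1-\wh V_i)\{\wh\phi(s_0+ht|X_i)-\wh\phi(s_0|X_i)\}/m$. Fix $\lambda\ge1$ and split it according to whether $V_i\le\lambda m$. By \eqref{eq:max}, \eqref{eq:key} and (N2), the supremum over $|t|\le2^j$ of the part with $V_i\le\lambda m$ has conditional mean at most
\[
C\lambda2^j\big\{nh^2P[L^2(1+V\wedge m)^2]/m^2\big\}^{1/2}=\lambda2^j\,O_p(h^{\kappa/2}).
\]
There are $O(\log(1/h))$ relevant values of $j\ge0$, so this part is $o_p(1)$ in $\|\cdot\|_*$. The norm of the other part has conditional mean at most
\[
C\,\frac{nh}m\,P[LV\,I(V>\lambda m)]=O_p(1)\,\frac{\Psi(\lambda m)}{\lambda\Psi(m)},
\]
uniformly in $\lambda$. Taking $\lambda=1$ proves the first claim. Under Assumption O, the last ratio is at most $C\lambda^{-c}$ for large $n$. Letting $\lambda\to\infty$ proves the second claim.
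\end{proof}

For $|t|\le\omega/h$ put
\[
W_n(t)=\{(\widetilde F-F)(s_0+ht)-\wh E(s_0)+\delta p(s_0)/2\}/(h\eps).
\]

\begin{lemma}\label{lem:iso}
Under Assumptions I, G, R and N, $\|W_n\|_*=O_p(1)$. If also Assumption O holds or $L=0$, then $\int_0^\cdot(W_n-S_n)\to_p0$ uniformly on compact sets.
\end{lemma}

\begin{proof}
Let $s=s_0+ht$ with $|s-s_0|\le\omega$, and let $y$ be the largest grid point not exceeding $s$. Let $y^-\le y\le y^+$ be the ends of the level block of the isotonic fit containing $y$. The fit is the block mean of the clipped values. It is at most the clipped value at $y^-$ and at least the one at $y^+$.

It follows that $F(y^+)-F(y^-)\le2\sup|\wh E|$. So with probability tending to one, all these blocks lie in $\mc N$, where clipping is inactive. Then
\[
\wh E(y^+)\le\widetilde F(y)-F(y)\le\wh E(y^-),\qquad \tfrac12p(s_0)(y^+-y^-)\le\wh E(y^-)-\wh E(y^+).
\]
Since $\eps\|W_n^0\|_*=o_p(1)$, the second inequality gives $(y^+-y^-)/h\le C\eps\|W_n^0\|_*(1+|t|)$. The first, together with $\delta=O_p(h\eps)$, then gives $\|W_n\|_*=O_p(1)$.

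For the second claim, write
\[
h\eps\,W_n(t)=(\widetilde F-\wh F)(y)+\{F(y)-F(s)+\delta p(s_0)/2\}+\{\wh E(y)-\wh E(s_0)\},
\]
and restrict $t$ to a compact set. The first term is $O_p(h\eps)$. It integrates to zero over each complete block, and blocks have length $o_p(h)$. The second term is $O_p(h\eps)$, and its average over each complete grid cell is $o_p(h\eps)$. So neither term affects the limit of $\int_0^\cdot W_n$.

Choose constants $\delta_n'\to0$ with $\Pr(\delta/h\le\delta_n')\to1$. By Lemma~\ref{lem:noise}, the third term divided by $h\eps$ differs from $S_n(t)$ by at most $o_p(1)$ plus the oscillation of $S_n$ over $[t-\delta_n',t]$. By Lemma~\ref{lem:array}(b), the integral of this oscillation over a compact set has mean tending to zero.
\end{proof}

We now exhibit the estimator as a system. Let $\wh G$ be the CDF of $\wh p$. The function $\int_{-\infty}^s(\widetilde F-\wh G)$ is nonnegative, and it vanishes wherever $\wh\varphi$ changes slope (D\"umbgen, Samworth and Schuhmacher, 2011, Theorem 2.7). By Lemma~\ref{lem:cons}, with probability tending to one there is a change of slope in each of the intervals $s_0\pm(\omega/2,\omega)$. Between two such points, with $s=s_0+ht$, put
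\[
R_n(t)=\frac1{h^2\eps}\int_{-\infty}^s(\widetilde F-\wh G),\qquad w_n(t)=\frac{p(s)}{p(s_0)},\qquad \sigma_n=\frac{\eps}{p(s_0)},
\]
\[
u_n(t)=\frac{\wh\varphi(s)-\varphi(s_0)-\varphi'(s_0)ht}{\sigma_n},\qquad v_n(t)=\frac{\wh p(s)/p(s)-1}{\sigma_n}.
\]
Define $g_n$ like $u_n$, with $\varphi$ in place of $\wh\varphi$. The knots are the changes of slope of $u_n$. On each gap $u_n-g_n$ is convex, and hence so is $v_n$. By (R1), $g_n\to g$. With the path $W_n$, these systems have the form required in Lemma~\ref{lem:cont}.

\subsection{Proof of Theorem~\ref{thm:rate}}

(a) Consistency is Lemma~\ref{lem:cons}. By Lemmas~\ref{lem:cont}(a) and~\ref{lem:iso}, $u_n$ is $O_p(1)$ uniformly on $[-1,1]$. By concavity, $u_n'(0)=O_p(1)$ as well. Expanding the exponential gives
\begin{equation}\label{eq:delta}
\frac{\wh p(s_0)-p(s_0)}\eps=u_n(0)+o_p(1),\qquad \frac{\wh p\,'(s_0)-p'(s_0)}{\eps/h}=u_n'(0)+o_p(1).
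\end{equation}

(b) Define $\varphi_-$ by replacing $\varphi$ with its chord on $[s_0-h,s_0+h]$. Define $\varphi_+$ by replacing $\varphi$ on $[s_0+2h,s_0+3h]$ with the minimum of supporting lines at the two endpoints. Both functions are concave. By (R1) and concavity, the functions $(\varphi_\pm-\varphi)(s_0+h\,\cdot)/\eps$ converge uniformly to nonzero limits of opposite signs. The limit for $\varphi_-$ is strictly negative at $0$.

For a small fixed $\theta>0$ and large $n$, the intermediate value theorem therefore gives $\theta'\in(0,C\theta]$ such that
\[
\tilde p=\exp\{(1-\theta-\theta')\varphi+\theta\varphi_-+\theta'\varphi_+\}
\]
is a log-concave density. The function $f=\tilde p-p$ has integral zero and is supported within $3h$ of $s_0$. It satisfies $|f|\le C\theta\eps$ and $|f(s_0)|\ge c\theta\eps$.

Put $\underline\eta=\underline\eta_{3h}$ and $\underline\Psi=P[\underline\eta\,(\pi^{-1}\wedge m)]$. By (R2), $\underline\Psi\sim\Psi(m)=m\eps$. Let $P_n'$ differ from $P$ only in that $\eta$ is replaced by
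\[
\tilde\eta(y|x)=\eta(y|x)+f(y)\,\underline\eta(x)\{\pi(x)^{-1}\wedge m\}/\underline\Psi .
\]
Since $|\tilde\eta-\eta|\le C\theta\eta$ and $\int f=0$, this is a conditional density. Its average over $X$ is $\tilde p$. The $\chi^2$-divergence of $P_n'$ from $P$ is at most
\[
\frac{P[\pi\underline\eta\,(\pi^{-1}\wedge m)^2]}{\underline\Psi^2}\int f^2\le\frac{\int f^2}{\underline\Psi}\le\frac{C\theta^2h\eps^2}{m\eps}=\frac{C\theta^2}n .
\]
For small $\theta$, the $n$-fold products have $\chi^2$-divergence at most $1$, and hence total variation distance at most $1/2$. Le Cam's two-point inequality gives the lower bound. The bounded divergence also makes $(P_n')^n$ contiguous to $P^n$. With $|f(s_0)|\le C\eps$, this gives the last claim. \qed

\subsection{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor}}

(a) Admissibility follows from \eqref{eq:Lambda} and Assumption O. By Lemmas~\ref{lem:array}(c) and~\ref{lem:iso}, $\int_0^\cdot W_n\to_d\int_0^\cdot W_\Lambda$. The convergence is joint over the treatment levels, with independent limits, because $V_0V_1=0$. Lemma~\ref{lem:cont} and Proposition~\ref{prop:inv} give $(u_n(0),u_n'(0))\to_d(H_{\Lambda,k}''(0),H_{\Lambda,k}'''(0))$, again jointly. Now use \eqref{eq:delta}.

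(b) Here $\wh r=1$ and $L=B=0$, so Assumption N holds. Choose $x_j\to\infty$ with $\Psi(2x_j)/\Psi(x_j)\to2$. By concavity, $\Psi(\lambda x_j)/\Psi(x_j)\to\lambda$ uniformly on $[0,2]$. So if $\lambda_j\to0$ slowly enough, then $\lambda_jx_j\to\infty$ and $\Psi(\lambda\lambda_jx_j)/\Psi(\lambda_jx_j)\to\lambda$ for every $\lambda>0$.

Since $m_n\to\infty$ and $m_{n+1}/m_n\le1+1/n$, there are $n_j$ with $m_{n_j}\sim\lambda_jx_j$. By \eqref{eq:Lambda}, $\Lambda_{n_j}$ converges to the point mass at $\infty$. The corresponding process is $W(t)=-t$, whose invelope is $\mathbb Y$ itself, with $\mathbb Y''(0)=-1$. The argument of (a), using the case $L=0$ of Lemma~\ref{lem:iso}, gives the claim.

For the corollary, regular variation implies Assumption O. Every limit point $\Lambda$ satisfies $\Psi_\Lambda(\lambda)=\lambda^{2-\gamma}$. This determines $\Lambda$, because $\Lambda\{0\}=\Psi_\Lambda(0+)$ and the L\'evy measure is $-z^{-1}d\Psi_\Lambda'(z)$. The rates follow by solving \eqref{eq:scale}. \qed

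\subsection{Proof of Theorem~\ref{thm:ci}}

It suffices to work along a subsequence on which each $\Lambda_{a,n}$ converges and, for contrasts, each ratio $\eps_{a,n}/e_n$ converges.

\emph{Step 1: the drift.} Form the system of the estimator with $(b,\beta b^k)$ in place of $(h,\eps)$. Its path is $(h/b)^{k+1}W_n(tb/h)$, whose norm is at most $(h/b)^k\|W_n\|_*=o_p(1)$. The invelope for the zero path has second derivative $g$. So Lemma~\ref{lem:cont} gives
\[
p(s_0)\wh\Delta(jb)/(\beta b^k)\to_p2(k+2)(k+1)j^k,\qquad j=1,2 .
\]
Hence $\Pr(\wh k=k)\to1$ and $\wh c\to_p(k+2)(k+1)\beta$.

\emph{Step 2: the weights.} Let $\wh\Lambda_n$ put mass $\{h/(2b)\}\psi(\wh V_i/m)$ at $\wh V_i/m$ for each $i\in\mc I_n$. Let $f$ be continuous on $[0,\infty]$. The contribution of one fold to $\int f\,d\wh\Lambda_n$ has conditional mean
\[
\frac{nh}{2bK_0}\int_{-b}^bP\big[\eta(s_0+x|X)\,(\psi f)(\wh rV/m)\big]\,dx .
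\]
The function $(\psi f)(rz)/\psi(z)-f(z)$ is bounded for $0<r\le K$, and it tends to $0$ uniformly in $z$ as $r\to1$. By \eqref{eq:key}, (R2) and (N1), the conditional mean is therefore $K_0^{-1}\int f\,d\Lambda_n+o_p(1)$.

Terms with $V_i\le\lambda m$ are bounded by $C\lambda h/b$, and their absolute values have total mean at most $C$. So their sum has conditional variance tending to zero. The remaining terms have total absolute mean at most $C\Lambda_n[\lambda,\infty]+o(1)$. This is small for large $\lambda$, because $\Lambda\{\infty\}=0$. Thus $\wh\Lambda_n\to\Lambda$ weakly in probability.

\emph{Step 3: the resampled fit.} Pass to a further subsequence on which the conclusions of Steps 1 and 2 hold almost surely, and condition on the data. The pairs $(\wh V_i/m,U_i/h)$, $i\in\mc I_n$, have $\nu_n=\wh\Lambda_n\otimes\mathrm{Leb}$ on $|t|\le b/h$. Also $\Pr(|U_i|/h\le T)\le Th/b\to0$. So Lemma~\ref{lem:array} applies to their process $S_n^*$.

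The function $u_n^*(t)=f^*(ht)/\eps$ is the minimizer in Lemma~\ref{lem:ls} with $N=b/h$, $W=S_n^*$ and $g_0(t)=-\wh c\,t^k/\beta$. By Step 1, $g_0\to g$. Lemma~\ref{lem:cont} now shows that, given the data, $(u_n^*(0),(u_n^*)'(0))$ converges in law to $(H_{\Lambda,k}''(0),H_{\Lambda,k}'''(0))$. The resampling is independent across treatment levels.

\emph{Step 4: coverage.} By Step 3 and Theorem~\ref{thm:limit}, with the delta method for the ratio, the conditional law of $Z^*/e_n$ and the law of $(\wh\theta-\theta)/e_n$ have the same limit. By Proposition~\ref{prop:inv}, this limit has no atoms. For a contrast, this is because the limit is a nontrivial linear combination of two independent atomless variables.

By P\'olya's theorem, the conditional CDF of $Z^*/e_n$ converges uniformly in probability. Its value at $(\wh\theta-\theta)/e_n$ is therefore asymptotically uniform, which gives the coverage. Tightness gives the length.

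Finally, Assumption O implies $\Psi(m)/m\le Cm^{-c}$. By \eqref{eq:scale}, $h_n$ is then bounded by a negative power of $n$, so $b_n=1/\log n$ is allowed. \qed

\end{document}
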